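# MINIMAX THEOREMS WITHOUT SEMICONTINUITY IN THE MINIMIZING VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gap between $\eta=\sup_y\inf_x F$ and $\gamma=\inf_x\sup_y F$ for a function $F(x,y)$ on $C\times D$ that is $\alpha$-connected in the sense of Tuy at the levels between $\eta$ and $\gamma$, but has no continuity property in $x$. Under a weak compactness condition, Tuy's semicontinuity hypotheses are replaced by the absence of one explicit configuration. The main result concerns the case where $C$ is convex, $F$ is quasiconvex in $x$ and $D$ is compact. For every interval $[\beta,\alpha]\subset(\eta,\gamma)$ there is then a single point of $C$ at which one of the functions $F(\cdot,y)$ jumps down across the whole interval and another jumps up across it. Hence the gap is at most the supremum of the two-sided jumps, with the optimal constant $1$ in every dimension. Examples show that convexity of $C$ and compactness of $D$ cannot be dropped from this estimate.

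*Key words and phrases.* Saddle-value, topological minimax theorem, connectedness, discontinuous quasiconvex function, lexicographic order.

## 1. Introduction

Let $C$ be a nonempty set, $D$ a nonempty topological space and $F:C\times D\to\mathbb R$. Put

$$\eta:=\sup_{y\in D}\inf_{x\in C}F(x,y),\qquad \gamma:=\inf_{x\in C}\sup_{y\in D}F(x,y). \tag{1}$$

Always $\eta\le\gamma$. If $\eta=\gamma$, then $F$ has a *saddle-value*, and the gap $\gamma-\eta$ is understood to be $0$.

Sion [12] obtained a saddle-value on convex sets, one of them compact, when $F$ is quasiconvex and lower semicontinuous (l.s.c.) in $x$, and quasiconcave and upper semicontinuous (u.s.c.) in $y$. Wu [16] and Tuy [14] replaced convexity by connectedness. The main theorem of Tuy's later paper [15] gives a saddle-value when $D$ is compact, $F$ is $\alpha$-connected for all $\alpha<\gamma$ close to $\gamma$ (see Section 2), and one of the following holds along certain arcs in $C$:

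(A) all the functions $F(\cdot,y)$ are l.s.c. everywhere;

(B) all the functions $F(\cdot,y)$ are u.s.c. everywhere.

Theorem 2 of [15] relaxes the compactness when (A) and (B) both hold.

Some restriction on the discontinuities in $x$ is necessary, as Sion showed by an example. Global semicontinuity conditions of one kind or the other recur in the theorems of Stachó [13], Komornik [6], Kindler and Trost [5] and König [7]. Ricceri's theorem [10], which rests on uniqueness of optimizers in place of connectedness, assumes continuity. Weaker regularity is allowed by Passy and Prisman [8] and by Greco and Horvath [2]. When both sets are convex, the inequalities of Granas and Liu [1] and Reny's theory of discontinuous games [9] replace (A) by conditions on a lower semicontinuous minorant of $F$. Kindler [4] and Simons [11] absorb continuity into abstract connectedness hypotheses. To our knowledge, none of these results identifies the discontinuities that a gap of a given size must produce.

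This paper removes (A) and (B) and describes what can then go wrong. In Tuy's general setting, a gap forces a *crossing* on one of the arcs (Theorem 1). This contains Theorems 1 and 2 of [15].

Much more can be said when $C$ is convex and $F$ is quasiconvex in $x$. One-sided limits along segments then exist, and we set

$$F_*(x,y)=\inf_{a\in C}\lim_{\lambda\downarrow0}F(x+\lambda(a-x),y),\qquad F^*(x,y)=\sup_{a\in C}\lim_{\lambda\downarrow0}F(x+\lambda(a-x),y).$$

Taking $a=x$ shows that $F_*\le F\le F^*$. The *two-sided jump* of $F$ at $x$ is

$$\omega(x)=\sup_{y,z\in D}\Big[\min\{F(x,y),F^*(x,z)\}-\max\{F_*(x,y),F(x,z)\}\Big].$$

It measures how far a downward jump and an upward jump at the same point overlap. Clearly

$$0\le\omega(x)\le\min\Big\{\sup_y\,(F-F_*)(x,y),\ \sup_z\,(F^*-F)(x,z)\Big\}. \tag{2}$$

Our main result (Theorem 3) is that, if $D$ is compact and $F$ is $\alpha$-connected for $\eta<\alpha<\gamma$, then

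$$\gamma-\eta\le\sup_{x\in C}\omega(x). \tag{3}$$

Each of (A) and (B) makes the right side vanish. The usual induction on the number of points does not give (3), because it may lose one jump at every step. We instead localize the obstruction near a lexicographic flag and compare the level sets there. The method also gives a formula for $\eta$ (Theorem 2), and shows that regularity in $x$ matters only at points where $\sup_yF_*(x,y)<\gamma$ (Corollary 3).

## 2. The basic lemmas

For $\alpha\in\mathbb R$, $x\in C$ and a nonempty finite set $M\subset C$, write

$$D_\alpha(x)=\{y\in D\mid F(x,y)\ge\alpha\},\qquad D_\alpha^M=\bigcap_{x\in M}D_\alpha(x).$$

Following [15], call $F$ *$\alpha$-connected* if:

1) every $D^M_\alpha$ is closed and connected (the empty set counts as connected);

2) any $a,b\in C$ are joined by an *arc*, that is, a map $\lambda\mapsto x_\lambda$ from $[0,1]$ to $C$ with $x_0=a$, $x_1=b$ and

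$$F(x_\lambda,y)\le\max\{F(x_\mu,y),F(x_\nu,y)\}\qquad(\mu\le\lambda\le\nu,\ y\in D). \tag{4}$$

The arcs are fixed once and for all and may be traversed in either direction. In [15] they are continuous for a topology on $C$, which we do not need.

By the *convex case* we mean that $C$ is a convex subset of a real vector space and the arcs are the line segments. Then (4) says that $F$ is quasiconvex in $x$. Finite-dimensional sets carry their natural topology, and a bar denotes closure.

Let $\beta<\alpha$. A *crossing over* $[\beta,\alpha]$ consists of an arc, a number $s\in[0,1)$, a point $y\in D$ and a closed set $E\subset D$ such that, for all $\lambda\in(s,1]$,

$$F(x_s,y)\ge\alpha,\qquad F(x_\lambda,y)<\beta, \tag{5}$$

$$E\cap D_\beta(x_s)=\emptyset,\qquad E\cap D_\alpha(x_\lambda)\ne\emptyset. \tag{6}$$

The crossing is *simple* if one point $z\in E$ lies in $D_\alpha(x_\lambda)$ for all $\lambda>s$. In that case $F(\cdot,y)$ and $F(\cdot,z)$ exchange places immediately after $x_s$.

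By (4) and (6), the sets $E\cap D_\alpha(x_\lambda)$ decrease as $\lambda\downarrow s$. Hence *if $D$ is compact and $F$ is $\alpha$-connected, every crossing over $[\beta,\alpha]$ is simple.*

**Lemma 1.** *Let $\alpha_0<\gamma$ and let $F$ be $\alpha$-connected for all $\alpha\in(\alpha_0,\gamma)$. If $D^M_\mu=\emptyset$ for some finite $M$ and some $\mu<\gamma$, then $F$ has a crossing over some interval $[\beta,\alpha]\subset(\alpha_0,\gamma)$.*

*Proof.* Put $\eta_M=\sup_y\min_{x\in M}F(x,y)$, and choose $M$ of least cardinality with $\eta_M<\gamma$. Then $|M|\ge2$. Write $M=M'\cup\{a,b\}$ with $|M'|=|M|-2$, and take $\max\{\alpha_0,\eta_M\}<\beta<\alpha<\gamma$. Let $Z=D_\beta^{M'}$, or $Z=D$ if $M'=\emptyset$. Along the arc from $a$ to $b$ put $G_\lambda=Z\cap D_\beta(x_\lambda)$. By the minimality of $M$,

$$\emptyset\ne Z\cap D_\alpha(x_\lambda)\subset G_\lambda. \tag{7}$$

The closed sets $G_0,G_1$ are disjoint, since $D^M_\beta=\emptyset$. By (4) their union contains the connected set $G_\lambda$. So $[0,1]$ is the disjoint union of the sets $I_j=\{\lambda\mid G_\lambda\subset G_j\}$, $j=0,1$, and $j\in I_j$. If $\lambda\le\nu\in I_0$, then $G_\lambda\subset G_0\cup G_\nu=G_0$, so $I_0$ is an initial interval. After reversing the arc if necessary, $I_0=[0,s]$ with $s<1$.

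Take $y\in Z\cap D_\alpha(x_s)$ and $E=G_1$. Since $y\in G_0$, we have $y\notin G_\lambda$ for $\lambda>s$, which gives (5). Condition (6) follows from $G_s\cap G_1=\emptyset$ and (7). □

**Remark 1.** The induction and the partition of $[0,1]$ are Tuy's [14], [15]. Lemma 1 records what his argument yields at the dividing point when no semicontinuity is available.

For the rest of this section we are in the convex case, and $F$ is $\beta$-connected at a fixed level $\beta$. A set $L\subset C$ is *$\beta$-coverable*, or simply coverable, if $D^M_\beta\ne\emptyset$ for every nonempty finite $M\subset L$. This holds whenever some $y$ satisfies $F(\cdot,y)\ge\beta$ on $L$. If $D$ is compact, the two conditions are equivalent.

**Lemma 2.** *Let $L\subset C$ be convex and finite-dimensional, and let $K_1,K_2\subset L$ satisfy $K_1\cap\overline{K_2}=\overline{K_1}\cap K_2=\emptyset$. If $L\setminus K_1$ and $L\setminus K_2$ are coverable, so is $L$.*

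*Proof.* Put $L_i=L\setminus K_i$, so that $L=L_1\cup L_2$. Every segment $[a,b]$ with $a\in L_1$ and $b\in L_2$ contains a point $c(a,b)$ of $L_1\cap L_2$. Otherwise $a\in K_2$, $b\in K_1$, and the separated sets $K_1,K_2$ would disconnect the segment.

Let $M\subset L$ be finite, and put $M_1=M\cap L_1$ and $M_2=M\setminus L_1\subset L_2$. We may assume that both are nonempty. Let

$$W=\{c(a,b)\mid a\in M_1,\ b\in M_2\}.$$

If $y\notin D^{M_1}_\beta\cup D^{M_2}_\beta$, then $F(a,y)<\beta$ and $F(b,y)<\beta$ for some $a\in M_1$, $b\in M_2$, and so $F(c(a,b),y)<\beta$. Thus

$$D^W_\beta\subset D^{M_1}_\beta\cup D^{M_2}_\beta .$$

The connected set on the left meets both closed sets on the right, because $W\cup M_i\subset L_i$. These two sets therefore intersect, that is, $D^M_\beta\neq\emptyset$. □

In particular, *when a non-coverable polytope is cut by a hyperplane, at least one of the two closed pieces is non-coverable.*

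**Lemma 3.** *If a polytope $P\subset C$ is not coverable, there is $x\in P$ that lies in the closure of $\{x'\in P\mid F(x',y)<\beta\}$ for every $y\in D$.*

*Proof.* Repeated cutting gives nested non-coverable polytopes $P_n\subset P$ with diameters tending to $0$. They are nonempty, so they have a common point $x$. For every $y$, each $P_n$ contains a point where $F(\cdot,y)<\beta$. □

We need a finer version of this localization. Let $V$ be a $d$-dimensional affine space with affine coordinates $\xi_1,\dots,\xi_d$, and put $\xi_0=1$, $\xi_{d+1}=0$. For $\varepsilon>0$ and $t=0,\dots,d$ let

$$Q^\varepsilon=\{x\in V\mid 0\le\xi_i\le\varepsilon\,\xi_{i-1},\ i=1,\dots,d\},\qquad S^\varepsilon_t=\{x\in Q^\varepsilon\mid \xi_t>0,\ \xi_{t+1}=0\}.$$

The *strata* $S_t^\varepsilon$ partition the polytope $Q^\varepsilon$ and shrink as $\varepsilon$ decreases. We say that a subset of $V$ *has type $t$* if it meets $S^\varepsilon_t$ for every $\varepsilon>0$. A set may have several types. If it does not have type $t$, it misses $S_t^\varepsilon$ for all small $\varepsilon$. In particular, a set that meets every $Q^\varepsilon$ has at least one type. We use four facts.

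(a) *Every union of strata of $Q^\varepsilon$ is convex.* Indeed, an open segment with ends in $S^\varepsilon_s$ and $S^\varepsilon_t$ lies in $S^\varepsilon_{\max\{s,t\}}$.

(b) *$S^\varepsilon_t\subset\overline{S^\varepsilon_s}$ if $t\le s$, and $S^\varepsilon_t\cap\overline{S^\varepsilon_s}=\emptyset$ if $t>s$.* For the first claim, replace $\xi_{t+j}=0$ by $\delta^j\xi_t$ for $1\le j\le s-t$ and let $\delta\downarrow0$. For the second, note that $\xi_t=0$ on $S_s^\varepsilon$.

(c) *A nonzero function $c_0\xi_0+\dots+c_t\xi_t$ has, for small $\varepsilon$, the strict sign of its first nonzero coefficient throughout $S^\varepsilon_t$.* This holds because $0<\xi_i\le\varepsilon\xi_k$ on $S_t^\varepsilon$ when $k<i\le t$ and $\varepsilon\le1$.

(d) *The intersection of finitely many convex sets of type $t$ has type $t$.* It suffices to treat two sets $K,K'$ and $t\ge1$. Suppose that $K\cap S^\varepsilon_t$ and $K'\cap S^\varepsilon_t$ are disjoint. They are nonempty convex subsets of $\{\xi_{t+1}=\dots=\xi_d=0\}$, so some nonzero affine function on this subspace is $\ge0$ on one and $\le0$ on the other. Both sets meet $S^\delta_t$ for all $\delta\le\varepsilon$, which contradicts (c).

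**Lemma 4.** *Let $D$ be compact and $\eta<\beta<\gamma$. Then $V$, its coordinates and $\varepsilon_0>0$ can be chosen so that, for $0<\varepsilon\le\varepsilon_0$, the polytope $Q^\varepsilon$ lies in $C$ and is not coverable.*

*Proof.* Since $\beta>\eta$ and $D$ is compact, $C$ is not coverable, so it contains a non-coverable polytope. Choose one, $R$, of least dimension $d$. Single points are coverable because $\beta<\gamma$, so $d\ge1$. Let $V$ be the affine hull of $R$ and $\mathcal A$ the space of affine functions on $V$. Put

$$\Pi=\{\ell\in\mathcal A\mid R\cap\{\ell\le0\}\text{ is coverable}\}.$$

Clearly $0\notin\Pi$. If $\ell\ne0$, then $R\cap\{\ell=0\}$ is coverable by the minimality of $d$, so $F(\cdot,y)\ge\beta$ on it for some $y$. The convex set $\{x\in R\mid F(x,y)<\beta\}$ then lies in $\{\ell>0\}$ or in $\{\ell<0\}$. Hence $\ell\in\Pi$ or $-\ell\in\Pi$.

Cutting successively by $\ell_1,\dots,\ell_m\in\Pi$ and applying Lemma 2, we find that

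$$R\cap\{\ell_1\ge0\}\cap\dots\cap\{\ell_m\ge0\}\quad\text{is not coverable.} \tag{8}$$

This polytope therefore has dimension $d$, and all $\ell_j$ are strictly positive at its interior points. So no sum of members of $\Pi$ is zero. It follows that $\Pi$ is a convex cone containing exactly one of $\ell,-\ell$ for each $\ell\ne0$.

Such a cone is lexicographic (cf. [3]). Indeed, by separation some nonzero linear form $\varphi_0$ on $\mathcal A$ is nonnegative on $\Pi$, and then $\varphi_0(\ell)>0$ implies $\ell\in\Pi$. Continuing in $\ker\varphi_0$, we obtain a basis $\varphi_0,\dots,\varphi_d$ of the dual of $\mathcal A$ such that $\ell\in\Pi$ exactly when the first nonzero $\varphi_i(\ell)$ is positive.

Since $R$ is bounded, for each $\ell$ both $c+\ell$ and $c-\ell$ belong to $\Pi$ when $c$ is large. Thus $c\,\varphi_0(1)\ge|\varphi_0(\ell)|$, which forces $\varphi_0(1)>0$. After scaling $\varphi_0$ and subtracting multiples of it from the other forms, we have $\varphi_0(1)=1$ and $\varphi_i(1)=0$ for $i\ge1$. The dual basis of $\mathcal A$ then consists of $\xi_0=1$ and affine coordinates $\xi_1,\dots,\xi_d$ on $V$. A function $\sum c_i\xi_i$ lies in $\Pi$ exactly when its first nonzero coefficient is positive.

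In particular $\xi_i$ and $\varepsilon\xi_{i-1}-\xi_i$ lie in $\Pi$ for $1\le i\le d$, so $R\cap Q^\varepsilon$ is not coverable, by (8). Finally, $R$ is defined by finitely many facet inequalities $\ell\ge0$. Each such $\ell$ lies in $\Pi$, because facets are coverable. By (c) and (b), it is nonnegative on $Q^\varepsilon$ for small $\varepsilon$. Hence $Q^\varepsilon\subset R$ for small $\varepsilon$. □

The closure of a convex set of type $t$ need not have the smaller types. For instance, a disc in $\{\xi_2\ge0\}$ tangent to the $\xi_1$-axis at the origin has type $2$, while its closure does not have type $1$. The next lemma uses connectedness to overcome this difficulty.

**Lemma 5.** *In the situation of Lemma 4, put $Q=Q^{\varepsilon_0}$ and $K(y)=\{x\in Q\mid F(x,y)<\beta\}$. There is a function $\tau:D\to\{0,\dots,d\}$ such that $K(y)$ has type $\tau(y)$, and $\overline{K(z)}$ has type $\tau(y)$ whenever $\tau(y)\le\tau(z)$.*

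*Proof.* Every $K(y)$ meets every $Q^\varepsilon$, so it has at least one type. Recursively in $t=0,\dots,d$, call $t$ *bad* if there is $z\in D$ such that

$$\overline{K(z)}\text{ does not have type }t,\text{ and all types of }K(z)\text{ below }t\text{ are bad.} \tag{9}$$

Otherwise call $t$ *good*. We claim that every $K(y)$ has a good type.

Suppose not. Among the $y$ for which $K(y)$ has only bad types, choose one whose largest type $t$ is as small as possible. Take $z$ as in (9). Let $T$ consist of all good indices together with $t,\dots,d$, and put

$$L=\bigcup_{s\in T}S^\varepsilon_s .$$

This set is convex by (a). The only type of $K(y)$ in $T$ is $t$, and every type of $K(z)$ in $T$ exceeds $t$. Hence, for small $\varepsilon\le\varepsilon_0$,

$$K(y)\cap L\subset S^\varepsilon_t,\qquad \overline{K(z)}\cap S^\varepsilon_t=\emptyset,\qquad K(z)\cap L\subset\bigcup_{s>t}S^\varepsilon_s .$$

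Together with (b), these relations show that neither of the sets $K(y)\cap L$ and $K(z)\cap L$ meets the closure of the other. Their complements in $L$ are coverable, by means of $y$ and $z$ respectively. By Lemma 2 and compactness there is $w\in D$ with $K(w)\cap L=\emptyset$. All types of $K(w)$ lie outside $T$, so they are bad and smaller than $t$. This contradicts the choice of $y$ and proves the claim.

Let $\tau(y)$ be the least good type of $K(y)$. If $t=\tau(y)\le\tau(z)$, then all types of $K(z)$ below $t$ are bad. Since $t$ is good, (9) must fail, so $\overline{K(z)}$ has type $t$. □

## 3. Minimax theorems

The first two theorems use the following compactness condition.

(K) *For every $\alpha>\eta$ there is a nonempty finite set $M\subset C$ such that $D^M_\alpha$ lies in a compact subset of $D$.*

It holds if $D$ is compact, and it follows from the condition of the same name in [15].

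**Theorem 1.** *Let $\alpha_0<\gamma$, let $F$ be $\alpha$-connected for all $\alpha\in(\alpha_0,\gamma)$, and assume* (K). *If $F$ has no crossing over any interval $[\beta,\alpha]\subset(\alpha_0,\gamma)$, then $F$ has a saddle-value. If $D$ is compact, it suffices to exclude simple crossings.*

*Proof.* Suppose $\eta<\gamma$, and take $\max\{\alpha_0,\eta\}<\mu<\gamma$. By Lemma 1 the closed sets $D_\mu(x)$ have the finite intersection property. By (K) they have a common point, so $\eta\ge\mu$, a contradiction. For compact $D$, all the crossings in question are simple. □

**Remark 2.** Condition (A) excludes (5), and condition (B) excludes simple crossings. So Theorem 1 contains Theorems 1 and 2 of [15].

For compact $D$, its hypothesis is the weakest substitute for (A) and (B) that is inherited by restrictions. Indeed, given a simple crossing over $[\beta,\alpha]\subset(\alpha_0,\gamma)$, restrict $F$ to $\{x_\lambda\mid s\le\lambda\le1\}\times\{y,z\}$. At each level above $\beta$ the upper level sets are closed and have at most one point, and subarcs serve as arcs. The restriction thus satisfies the connectedness and compactness hypotheses. Yet its lower value is below $\beta$ and its upper value is at least $\alpha$.

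In the convex case we use two simple implications. Let $P\subset C$ be a polytope, $x\in P$, and $K=\{x'\in P\mid F(x',y)<\mu\}$. Then

$$x\in\overline K\ \Longrightarrow\ F_*(x,y)\le\mu, \tag{10}$$

$$F^*(x,y)<\mu\ \Longrightarrow\ K\text{ is a neighbourhood of }x\text{ in }P. \tag{11}$$

For (10), take $a$ in the relative interior of the convex set $K$. The segment from $x$ to $a$ lies in $K$, except possibly for $x$. For (11), choose $\lambda\in(0,1]$ such that $x+\lambda(v-x)\in K$ for every vertex $v$ of $P$. Then $K$ contains $x+\lambda(P-x)$, which is a neighbourhood of $x$ in $P$.

**Theorem 2.** *In the convex case, let $F$ be $\alpha$-connected for all $\alpha\in(\eta,\gamma)$, and assume* (K). *Then*

$$\eta=\inf_{x\in C}\sup_{y\in D}F_*(x,y). \tag{12}$$

*Proof.* Denote the right side by $\gamma_*$. Since $\inf_xF_*(x,y)=\inf_xF(x,y)$ and $F_*\le F$, we have $\eta\le\gamma_*\le\gamma$. Suppose that $\eta<\beta<\gamma_*$. By (K), some $D^M_\beta$ is empty, so the polytope $\operatorname{conv}M$ is not $\beta$-coverable. Lemma 3 and (10) give $x$ with $F_*(x,y)\le\beta$ for all $y$, a contradiction. □

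When $D$ is also convex and $F$ is quasiconcave in $y$, formula (12) belongs to the circle of ideas of [1], [8] and [9]. Here only connectedness is required in $y$.

For the main theorem, say that $F$ *drops across* $[\beta,\alpha]$ at $x$ if $F(x,y)\ge\alpha$ and $F_*(x,y)\le\beta$ for some $y$. Say that $F$ *rises across* $[\beta,\alpha]$ at $x$ if $F(x,z)\le\beta$ and $F^*(x,z)\ge\alpha$ for some $z$.

**Theorem 3.** *In the convex case, let $D$ be compact and $\eta<\beta<\alpha<\gamma$. Assume that $F$ is $\beta$-connected and $\alpha$-connected. Then:*

(i) *there is a point of $C$ at which $F$ both drops and rises across $[\beta,\alpha]$;*

(ii) *there is a point $x\in C$ at which $F$ rises across $[\beta,\alpha]$ and $\sup_yF_*(x,y)\le\alpha$.*

*Consequently, in the convex case with $D$ compact, if $F$ is $\alpha$-connected for all $\alpha\in(\eta,\gamma)$, then*

$$\gamma-\eta\le\sup_{x\in C}\omega(x).$$

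*Proof.* Take $Q$, $K(y)$ and $\tau$ from Lemmas 4 and 5, and put

$$H(y)=\{x\in Q\mid F(x,y)<\alpha\}\supset K(y).$$

Since $\alpha<\gamma$, the sets $H(y)$ have no common point.

(i) We first show that $\bigcap_{y\in N}H(y)=\emptyset$ for some finite $N\subset D$. Otherwise the open sets $(D\setminus D_\alpha(x))^{d+1}$, $x\in Q$, cover the compact space $D^{d+1}$. Hence some finite set $A\subset Q$ meets the intersection of any $d+1$ of the sets $H(y)$. There are only finitely many distinct polytopes $\operatorname{conv}(A\cap H(y))$, and any $d+1$ of them meet. By Helly's theorem they have a common point. This point lies in every $H(y)$, which is impossible.

Fix such an $N$, and suppose that (i) fails. We show by induction on $\tau(y)$ that

$$H(y)\text{ has every type }s\ge\tau(y)\qquad(y\in N). \tag{13}$$

Let $y\in N$ and $t=\tau(y)$. By Lemma 5, the induction hypothesis and (d), the set

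$$G=K(y)\ \cap\bigcap_{z\in N,\ \tau(z)\ge t}\overline{K(z)}\ \cap\bigcap_{z\in N,\ \tau(z)<t}H(z)$$

has type $t$. Given $\varepsilon\le\varepsilon_0$, pick $x\in G\cap S^\varepsilon_t$. There is $z\in N$ with $x\notin H(z)$. Necessarily $\tau(z)\ge t$, so $x\in\overline{K(z)}$. By (10), $F$ drops across $[\beta,\alpha]$ at $x$.

By assumption, $F$ then does not rise across $[\beta,\alpha]$ at $x$. As $F(x,y)<\beta$, this gives $F^*(x,y)<\alpha$. By (11), $H(y)$ is a neighbourhood of $x$ in $Q$, and by (b) it meets $S^\varepsilon_s$ for all $s\ge t$. This proves (13).

In particular, all the sets $H(y)$, $y\in N$, have type $d$. By (d) they have a common point, contrary to the choice of $N$.

(ii) Let $B=\bigcap_{y\in D}\overline{H(y)}$. By Lemma 3 at the level $\alpha$, every polytope in $Q\setminus B$ is $\alpha$-coverable. The same is therefore true of every convex subset of $Q\setminus B$.

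The convex set $B$ has empty interior in $V$, because an interior point of $\overline{H(y)}$ belongs to $H(y)$. So $B$ lies in a hyperplane, and by (c) it does not have type $d$. Let $T$ be the set of indices that are not types of $B$; thus $d\in T$. For small $\varepsilon\le\varepsilon_0$, the convex set $L=\bigcup_{s\in T}S^\varepsilon_s$ misses $B$. By compactness there is $z\in D$ with $F(\cdot,z)\ge\alpha$ on $L$.

The set $K(z)$ has some type $t$, and $t\notin T$ because $K(z)$ misses $L$. So $B$ also has type $t$, and (d) gives a point $x\in K(z)\cap B\cap S^\varepsilon_t$. Then $F(x,z)<\beta$, and $F_*(x,y)\le\alpha$ for all $y$ by (10). For $b\in S_d^\varepsilon$, the open segment from $x$ to $b$ lies in $S^\varepsilon_d\subset L$. Hence $F^*(x,z)\ge\alpha$, and (ii) is proved.

Finally, $\omega\ge\alpha-\beta$ at the point given by (i). Letting $\beta\downarrow\eta$ and $\alpha\uparrow\gamma$ yields the last assertion when $\eta<\gamma$. It is trivial when $\eta=\gamma$. □

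## 4. Special cases

In the first three corollaries, $D$ is compact and $F$ is $\alpha$-connected for all $\alpha\in(\alpha_0,\gamma)$, where $\alpha_0<\gamma$.

**Corollary 1** (Tuy, pointwise form). *Suppose that on every arc, at every parameter value $s$ and on each side of $s$, the functions $\lambda\mapsto F(x_\lambda,y)$, $y\in D$, are either all l.s.c. or all u.s.c. at $s$ from that side. The alternative may depend on the arc, the point and the side. Then $F$ has a saddle-value.*

*Proof.* A simple crossing violates both alternatives on the same side of $s$. Apply Theorem 1. □

The next result allows an arbitrary discontinuous term, such as a fixed charge, that depends on $x$ alone.

**Corollary 2.** *Suppose that $F(x,y)=\Phi(G(x,y),h(x))$, where $G:C\times D\to\mathbb R$ is continuous in $x$ along the arcs, $h:C\to\mathbb R$ is arbitrary, and $\Phi:\mathbb R^2\to\mathbb R$ is continuous in its first argument and nondecreasing in its second. Then $F$ has a saddle-value.*

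*Proof.* Consider a simple crossing. If $h(x_\lambda)\ge h(x_s)$ along a sequence $\lambda\downarrow s$, then along that sequence

$$F(x_\lambda,y)\ge\Phi(G(x_\lambda,y),h(x_s))\to F(x_s,y)\ge\alpha,$$

which contradicts (5). Otherwise $h(x_\lambda)<h(x_s)$ for all $\lambda>s$ near $s$. Then $F(x_\lambda,z)\le\Phi(G(x_\lambda,z),h(x_s))\to F(x_s,z)<\beta$, which contradicts $F(x_\lambda,z)\ge\alpha$. So Theorem 1 applies. □

**Corollary 3.** *In the convex case, $F$ has a saddle-value provided each $x\in C$ satisfies at least one of the conditions*

$$(\mathrm A_x)\quad\sup_{y\in D}F_*(x,y)\ge\gamma,\qquad\qquad(\mathrm B_x)\quad F^*(x,y)=F(x,y)\ \text{ for all }y\in D.$$

*Proof.* If $\eta<\gamma$, choose $\max\{\alpha_0,\eta\}<\beta<\alpha<\gamma$. The point given by Theorem 3(ii) satisfies neither condition. □

Condition $(\mathrm A_x)$ is a security condition of Reny's kind [9], while $(\mathrm B_x)$ is (B) at a single point. Corollary 3 allows the two to be mixed freely.

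When $D$ is convex, upper semicontinuity in $y$ can be dropped as well, at the cost of a further term.

**Corollary 4** (Sion, without continuity). *Let $C$ be convex, let $D$ be a compact convex subset of a topological vector space, and let $F$ be quasiconvex in $x$ and quasiconcave in $y$. Let $\widehat F(x,\cdot)$ be the u.s.c. envelope of $F(x,\cdot)$, and put $J=\sup_{C\times D}(\widehat F-F)$. Then*

$$\gamma-\eta\le\sup_{x\in C}\omega(x)+2J .$$

*Proof.* We may assume $J<\infty$. The upper level sets of $\widehat F(x,\cdot)$ are closed and convex. Moreover, $\widehat F(\cdot,y)$ is the decreasing limit, over the neighbourhoods $U$ of $y$, of the quasiconvex functions $\sup_{y'\in U}F(\cdot,y')$, so it is quasiconvex. Thus Theorem 3 applies to $\widehat F$. Since $F\le\widehat F\le F+J$, the corresponding quantities satisfy $\gamma\le\widehat\gamma$, $\widehat\eta\le\eta+J$ and $\widehat\omega\le\omega+J$. The inequality follows. □

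## 5. Counterexamples

**Example 1** (the constant in (3) is optimal). This is Sion's example [12], up to normalization. On $[0,1]^2$ let $F(x,0)=1$ for $x\le\frac12$, let $F(x,1)=1$ for $x>\frac12$, and let $F=0$ elsewhere. Then $F$ is quasiconvex in $x$, and quasiconcave and u.s.c. in $y$. We have $\gamma-\eta=1=\sup_x\omega(x)$. Adding dummy variables gives equality in every dimension.

**Example 2** (compactness in Theorem 3 cannot be replaced by (K)). Let $C=[0,1]$ and $D=[0,\infty)$. Put $F(0,y)=1-y$ and, for $x>0$,

$$F(x,y)=\begin{cases}1&\text{if }xy\ge1,\\-1/x&\text{if }xy<1.\end{cases}$$

Each $F(x,\cdot)$ is monotone and u.s.c. Each $F(\cdot,y)$ is u.s.c., is nondecreasing on $(0,1]$ and tends to $-\infty$ as $x\downarrow0$, so it is quasiconvex. Thus $F$ is $\alpha$-connected for every $\alpha$, and $\omega\equiv0$ by (2). Condition (K) holds with $M=\{0\}$. Nevertheless $\gamma=1$ and $\eta=-\infty$.

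Here $F(0,y)\to-\infty$ as $y\to\infty$. So the example also shows that [15, Theorem 3] fails in the case where its coercivity condition (T) is combined with upper semicontinuity in $x$.

**Example 3** (the jumps in Theorem 3(i) may need different directions). Let $C=D$ be a triangle with vertices $v_0,v_1,v_2$. For $x\in C$, let $i(x)$ be the largest index with a positive barycentric coordinate. With $i=i(x)$ and indices modulo $3$, let $F(x,\cdot)$ equal $2$ at $v_i$, equal $1$ on the rest of the edge $[v_{i-1},v_i]$, and vanish elsewhere.

This function is quasiconcave and u.s.c. in $y$. It is quasiconvex in $x$, because on an open segment $i(\cdot)$ equals its value at one of the ends. We have $\gamma=2$, and $\eta=0$ because the three edges have no common point.

Suppose that a drop and a rise across $[\frac12,\frac32]$ occurred in the same direction, with index $i$ at the point and index $j$ on the open segment. Then $v_i\notin[v_{j-1},v_j]$ and $v_j\notin[v_{i-1},v_i]$. This means $i\equiv j+1$ and $j\equiv i+1 \pmod 3$, which is impossible.

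**Example 4** (Theorems 2 and 3 do not extend to general arcs). Let $C=D=\mathbb R/3\mathbb Z$. For an integer $i$, let $f_i$ equal $2$ at $i$, equal $1$ on the rest of $[i-\frac12,i+\frac12]$, and vanish elsewhere. Define $g_i$ in the same way with the interval $[i-1,i+\frac12]$. Then

$$f_i\le g_i\le\max\{f_{i-1},f_i\}. \tag{14}$$

Put $F(i,\cdot)=f_i$, and $F(x,\cdot)=g_i$ for $i-1<x<i$.

To join $a\in(i-1,i]$ to $b\in(j-1,j]$, move forward from $a$ to $i$, cross the unit interval between $i$ and $j$ if they differ, and move backward from $j$ to $b$. By (14), every $F(\cdot,y)$ is nonincreasing on the first part, quasiconvex on the second and nondecreasing on the third. Hence (4) holds.

For $0<\alpha<2$, the sets $D_\alpha(x)$ are points or closed intervals of the circle, no two of which cover it. Their finite intersections are therefore connected, and $F$ is $\alpha$-connected. Clearly $\gamma=2$. Also $\eta=0$, since the three intervals $[i-\frac12,i+\frac12]$ have no common point.

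However, whenever $F(x,y)=2$, we have $F(\cdot,y)\ge1$ on a neighbourhood of $x$. So the analogue along arcs of the right side of (12) is at least $1$, and $F$ nowhere drops across $[\frac12,\frac32]$. Thus Theorems 2 and 3 need the convexity of $C$, whereas Theorem 1 holds in the full generality of [15].
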